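# Identification of nonlinear continuous-time systems at any sampling period using $n+1$ low-pass filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear filters remove the need for time derivatives in the identification of linear systems, because they commute with the dynamics. This paper shows that they also suffice for nonlinear systems. Let the state of a system of order $n$ be sampled together with the outputs of any $n+1$ distinct first-order low-pass filters. At every sampling period, the data from an open set of initial states determine the vector field on that set, among all continuously differentiable, forward complete vector fields. For $n\ge2$ the number $n+1$ is optimal: no stable linear filter of order at most $n$, applied to each state component, achieves this on a bounded set and a finite horizon. Under smoothness, boundedness and reachability assumptions, we design a single finite experiment online and bound the identification error under bounded noise. A finite filter bank also determines the drift of smooth diffusions with bounded coefficient derivatives, and $n+1$ filters determine the intersample output of analytic systems that are accessible under sampling.

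## 1. Introduction

Data-driven modeling and control require data that single out the system. For discrete-time linear systems, such data are supplied by persistently exciting inputs [2] or by online design [3]. Continuous-time counterparts [4] must also cope with the absence of derivative measurements. Filtering is the classical remedy [5], and derivative-free methods remain under active study [6,7]. Wang, Baldi and van Waarde [1] asked when filtering preserves the information needed for identification. For controllable linear systems and non-pathological sampling periods, they obtained a rank condition and an online experiment that enforces it.

Their argument uses the fact that filtered signals obey the same linear equation as the original ones. This fails for nonlinear systems. Weak-form methods [8,9] therefore filter every nonlinear function in a chosen dictionary, and resolvent methods [10] integrate every dictionary function along trajectories. Both need the trajectory at a resolution sufficient for these integrals. Slow samples alone cannot replace them, since different vector fields can generate identical samples. This aliasing is classical for linear models [11], and Zeng et al. [12] derive a Nyquist-type bound for nonlinear systems with suitable Koopman-invariant subspaces. For diffusions, it is commonly excluded by assuming reversibility [13,14].

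This raises the question of whether a fixed, finite bank of *linear* filters, placed before the sampler, can remove aliasing for *all* nonlinear systems. We address two problems:

1. Find the least filter order for which sampled and filtered data determine every nonlinear system, at a given but arbitrary sampling period.
2. Design one finite experiment whose noisy data determine the system to a prescribed accuracy.

The main contribution is that the answer to the first problem is exactly $n+1$ for $n\geq2$. Theorem 1 proves sufficiency for forward complete $C^1$ systems, with a reconstruction formula and a quantitative rank condition. It needs no dictionary, no spectral assumption and no tuning of the filters. Theorem 2 proves necessity among stable linear filters applied componentwise, for bounded sets of initial states and finite horizons. Theorem 3 solves the second problem for smooth systems whose sampled dynamics are bounded and can reach the region of interest. Theorems 4 and 5 give versions for smooth diffusions and for accessible analytic systems with output measurements.

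A bank of $n+1$ filters also appears in the observers of Andrieu and Praly [15]. There the vector field is known, the poles are generic complex numbers, and the unknown is the state.

Section 2 introduces the data and Section 3 states the problems. Section 4 determines the least filter order. Section 5 treats experiment design and Section 6 the two extensions. Section 7 contains an example and Section 8 concludes.

*Notation:* We write $|\cdot|$ for Euclidean and induced norms, $\dagger$ for the pseudo-inverse, $\sigma_{\min}$ for the smallest singular value and $D$ for the Jacobian with respect to the state. A vector field $X$ acts on a function $G$ by the directional derivative $XG$. Constants $C$ may change from line to line.

## 2. Low-pass filtering and filtered data

Consider the system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m. \tag{1}$$
Throughout, $f$ is $C^1$ and solutions with constant input exist for all $t\ge0$. Fix a sampling period $T>0$. Inputs are piecewise constant, with $u(t)=\mu_k$ on $[kT,(k+1)T)$.

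Fix distinct numbers $\rho_1,\dots,\rho_M>0$ and put $a_\ell=e^{-\rho_\ell T}$. For a signal $w$, define
$$(\mathcal G_\ell w)(t)=\int_0^Te^{-\rho_\ell(T-\tau)}w(t+\tau)\,d\tau,\qquad (Sw)(t)=w(t+T).$$
If $w$ is continuous, then
$$\tfrac{d}{dt}\mathcal G_\ell w=-\rho_\ell\mathcal G_\ell w+(S-a_\ell)w. \tag{2}$$
The *data over $N$ periods* are
$$\chi_k=x(kT)\quad(0\le k\le N),\qquad x^{\rm f}_{\ell,k}=(\mathcal G_\ell x)(kT)\quad(1\le\ell\le M,\ 0\le k<N).$$
They are obtained by sampling $x$ and the analog filters $\dot z_\ell=-\rho_\ell z_\ell+x$, because $x^{\rm f}_{\ell,k}=z_\ell((k+1)T)-a_\ell z_\ell(kT)$. As in [1], the filtered derivative follows from the data:
$$x^{\rm df}_{\ell,k}:=(\mathcal G_\ell\dot x)(kT)=\chi_{k+1}-a_\ell\chi_k-\rho_\ell x^{\rm f}_{\ell,k}. \tag{3}$$

**Remark 1.** A single filter can lose information even for linear systems. Take $g(\tau)=\tau^2(T-\tau)^2$, and let $A\in\mathbb R^{2\times2}$ have eigenvalues $\pm2a\mathrm i/T$. Then $\int_0^Tg(\tau)e^{A\tau}d\tau=0$ whenever $a>0$ and $(3-a^2)\sin a=3a\cos a$. This equation has a root in $(3\pi/2,2\pi)$, for which $T$ is non-pathological. Thus the invertibility asserted in [1, Lemma 3] needs an extra condition at complex eigenvalues; compare [16]. We do not use that lemma.

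## 3. Problem formulation

Fix a constant input, omit it from the notation, and let $\varphi_t$ be the flow of (1). The data are functions of the initial state $\chi$. Let $\mathcal O(\chi)$ stack the Jacobians $Dx^{\rm f}_{\ell,k}(\chi)$ for $1\le\ell\le M$ and $0\le k<n$. Let $X^{\rm df}(\chi)$ stack the corresponding vectors (3). Filtering the identity $D\varphi_t(\chi)f(\chi)=\dot x(t)$ gives
$$\mathcal O(\chi)f(\chi)=X^{\rm df}(\chi). \tag{4}$$
This equation is linear in $f(\chi)$, and its coefficients are determined by the data near $\chi$. Under the rank condition
$$\operatorname{rank}\mathcal O(\chi)=n, \tag{5}$$
we obtain
$$f(\chi)=\mathcal O(\chi)^\dagger X^{\rm df}(\chi). \tag{6}$$
The difficulty is that $\mathcal O$ consists of weighted averages of the matrices $D\varphi_t$, and these averages can be singular.

Call a filter bank *informative* if there is an $N$ with the following property: whenever two systems generate the same data over $N$ periods from every initial state in an open set $U$, their vector fields agree on $U$.

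**Problem 1.** Find the least order of an informative filter bank.

**Problem 2.** Design the inputs $\mu_k$ online so that finitely many noisy data from one trajectory determine $f$ to a prescribed accuracy.

## 4. Rank condition for filtered data

### 4.1 Sufficiency of $n+1$ filters

We begin with two lemmas. The first combines the filters into exponential B-splines, which are standard in signal processing [17]. We omit one filter at a time, so that the resulting splines jointly determine the signal.

Let $M=d+1$ with $d\geq1$. For $i=1,\dots,M$, define
$$p_i(s)=\prod_{\ell\ne i}(s+\rho_\ell),\qquad q_i(z)=\prod_{\ell\ne i}(z-a_\ell),\qquad q_{i\ell}(z)=\frac{q_i(z)}{z-a_\ell},$$
$$\mathcal B_i=\sum_{\ell\ne i}\frac{q_{i\ell}(S)\,\mathcal G_\ell}{p_i'(-\rho_\ell)}.$$

**Lemma 1.** *If $w$ is continuous, then $\mathcal B_iw$ is $C^d$. For $j<d$, its $j$th derivative is a linear combination of the signals $S^k\mathcal G_\ell w$, $k<d$, with coefficients depending only on $T$ and the $\rho_\ell$. Moreover,*
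$$p_i(\tfrac d{dt})\mathcal B_iw=q_i(S)w,\qquad w=\sum_{i=1}^M\frac{p_i(\frac d{dt})\mathcal B_iw}{q_i(a_i)}. \tag{7}$$

*Proof.* By (2), the signals $V_\ell=q_{i\ell}(S)\mathcal G_\ell w$ satisfy $\dot V_\ell=-\rho_\ell V_\ell+q_i(S)w$. The sum $\sum_{\ell\ne i}(-\rho_\ell)^j/p_i'(-\rho_\ell)$ equals $0$ for $j<d-1$ and $1$ for $j=d-1$. By induction,
$$(\mathcal B_iw)^{(j)}=\sum_{\ell\ne i}\frac{(-\rho_\ell)^j}{p_i'(-\rho_\ell)}V_\ell\qquad(j<d).$$
For $j=d$ the same formula holds with the additional term $q_i(S)w$. Since $p_i$ is monic and $p_i(-\rho_\ell)=0$, the first identity in (7) follows. The second follows from the Lagrange identity $\sum_iq_i(z)/q_i(a_i)=1$. ∎

The next lemma is where the state dimension enters. Its proof uses the classical apolar pairing of polynomials.

**Lemma 2.** *Let $0<\theta\le1$, and let $w:[0,h]\to\mathbb R^{1\times n}$ be $C^{n+1}$ with $|w^{(n+1)}|\le B$. There is a set $Z\subset\mathbb C$ of at most $n$ points such that*
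$$|w^{(n)}(t)\beta|\le\Big(\frac n\theta\Big)^n\Big(\sum_{j<n}h^{j-n}|w^{(j)}(t)\beta|+(n+1)Bh|\beta|\Big)$$
*for all $\beta\in\mathbb R^n$ and all $t\in[0,h]$ at distance at least $\theta h$ from $Z$.*

*Proof.* Let $P$ be the Taylor polynomial of $w$ of degree $n$ at $0$. Then $|w^{(j)}-P^{(j)}|\le Bh^{n+1-j}$ for $j\le n$. For a scalar polynomial $\omega$ of degree at most $n$, the row vector
$$\sum_{j=0}^n(-1)^j\omega^{(n-j)}(t)P^{(j)}(t)$$
is constant in $t$, because its derivative telescopes. It has $n$ entries and depends linearly on $n+1$ coefficients. Hence it vanishes for some $\omega\ne0$.

Let $Z$ be the set of zeros of $\omega$. At distance at least $\theta h$ from $Z$, the product rule gives $|\omega^{(i)}(t)|\le(n/(\theta h))^i|\omega(t)|$. Therefore
$$|P^{(n)}(t)\beta|\le(n/\theta)^n\sum_{j<n}h^{j-n}|P^{(j)}(t)\beta|.$$
Inserting the Taylor bounds proves the claim. ∎

**Theorem 1.** *Let $M=n+1$, with $T>0$ and the distinct $\rho_\ell>0$ arbitrary.*

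*(a) Condition (5) holds on an open dense subset of $\mathbb R^n$. The filter bank is informative, with $N=n$.*

*(b) Suppose that $|Df(\varphi_t(\chi))|\le L$ for $0\le t\le(n+1)T$. There are $c,h_0>0$, depending only on $n,T,L$ and the $\rho_\ell$, such that for every $h\in(0,h_0]$,*
$$\sigma_{\min}\big(\mathcal O(\varphi_t(\chi))\big)\ge ch^n$$
*for all $t$ in a subset of $[0,h]$ of measure at least $h/2$.*

*Proof.* We start with (b). Let $h\le\min\{1,T\}$, and put $J(t)=D\varphi_t(\chi)$ and $K_i=\mathcal B_iJ$. By the chain rule,
$$(S^k\mathcal G_\ell J)(t)=Dx^{\rm f}_{\ell,k}(\varphi_t(\chi))\,J(t).$$
Lemma 1 with $d=n$ therefore gives
$$|K_i^{(j)}(t)\beta|\le C\,|\mathcal O(\varphi_t(\chi))J(t)\beta|\qquad(j<n). \tag{8}$$
The variational equation bounds $J$ and $\dot J$ on $[0,(n+1)T]$. By the first identity in (7), $K_i$ is $C^{n+1}$ and $|K_i^{(n+1)}|\le C$ on $[0,T]$.

Apply Lemma 2 to each of the $n(n+1)$ rows of $K_1,\dots,K_{n+1}$, with $\theta=1/(4n^2(n+1))$. There are at most $n^2(n+1)$ exceptional points, so the excluded times have measure at most $h/2$. At every remaining time, Lemma 2, (8) and the second identity in (7) yield
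$$|J(t)\beta|\le Ch^{-n}|\mathcal O(\varphi_t(\chi))J(t)\beta|+Ch|\beta|\qquad\text{for all }\beta.$$
Since $|\beta|\le e^{LT}|J(t)\beta|$, the last term is absorbed by the left side when $h$ is small. As $J(t)$ is invertible, (b) follows.

Every $\chi$ satisfies the hypothesis of (b) for some $L$. Letting $h\to0$ shows that (5) holds on a dense set, which is open by continuity. If $\hat f$ generates the same data on an open set $U$, then both systems have the same $\mathcal O$ and $X^{\rm df}$ there. By (4), $f=\hat f$ on a dense subset of $U$, and hence on $U$. ∎

**Remark 2.** Point samples at finitely many fixed instants $0=t_0<t_1<\cdots$ cannot replace the filters. Let $f=e_1$, and let $\hat f$ be its image under the diffeomorphism $x\mapsto x+\sum_j\beta(x-t_je_1)$. Here $\beta\neq0$ is smooth, $C^1$-small and supported in a small ball. The two systems differ on that ball but generate the same samples from it.

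### 4.2 Necessity of $n+1$ filters

For $n=1$, one filter suffices because $D\varphi_t>0$. For $n\ge2$, we prove a lower bound that covers every stable linear filter
$$\dot z=Rz+bx^\top,\qquad z\in\mathbb R^{M\times n},$$
with $R\in\mathbb R^{M\times M}$ Hurwitz and $b\in\mathbb R^M$. We call $M$ its order. With $g(\tau)=e^{R(T-\tau)}b$, its data are $x(kT)$ and $\int_0^Tg(\tau)x(kT+\tau)^\top d\tau$. Section 2 is the case $R=-\operatorname{diag}(\rho_\ell)$, $b=(1,\dots,1)^\top$.

The following lemma shows that the analogue of (2) is essentially the only local constraint on the data.

**Lemma 3.** *Let $n\ge2$, and let the entries of $g$ be linearly independent. Near $\zeta^*\in\mathbb R^n$, let $X$ be a smooth vector field, let $\xi_0,\dots,\xi_N$ be smooth $\mathbb R^n$-valued maps, and let $G_0,\dots,G_{N-1}$ be smooth $\mathbb R^{M\times n}$-valued maps. Suppose that $X(\zeta^*)\ne0$, that $\det D\xi_k(\zeta^*)>0$, that the points $\xi_k(\zeta^*)$ are distinct, and that*
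$$XG_k=RG_k+b\xi_{k+1}^\top-e^{RT}b\xi_k^\top. \tag{9}$$
*Then there is a compactly supported smooth vector field $f$ such that, for $\zeta$ near $\zeta^*$, we have $f(\xi_0(\zeta))=D\xi_0(\zeta)X(\zeta)$, and the data from $\xi_0(\zeta)$ are $\xi_k(\zeta)$ and $G_k(\zeta)$.*

*Proof.* Choose orientation-preserving coordinates $\zeta=(t,y)$ with $\zeta^*=0$ and $X=\partial_t$. We construct an embedding $E$ of $\mathbb R\times\{|y|<\epsilon\}$ into $\mathbb R^n$ such that, for small $t$ and $y$,
$$E(kT+t,y)=\xi_k(t,y),\qquad m_k(y):=\int_0^Tg(\tau)E(kT+\tau,y)^\top d\tau=G_k(0,y). \tag{10}$$

*Step 1: choice of waypoints.* The entries of $g$ are analytic, so they are independent on each third of $[0,T]$. Hence there is a finite partition of $[0,T]$ into intervals $I_j$ such that the vectors $\bar g_j=\int_{I_j}g$ span $\mathbb R^M$ even after any two are removed. Choose points $w_{kj}\in\mathbb R^n$ with
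$$\sum_j\bar g_jw_{kj}^\top=G_k(0).$$
Any two of them can be prescribed freely. Thus, for a generic solution, all points $w_{kj}$ and $\xi_k(0)$ are distinct.

Pick $s_j$ in the interior of $I_j$, and further distinct times $s_1',\dots,s_n'\in(0,T)$. We use the following consequence of the disc theorem [18, Ch. 8]: for $n\ge2$, finitely many orientation-preserving germs of diffeomorphisms, at distinct points and with distinct images, extend to one diffeomorphism of $\mathbb R^n$. It provides a diffeomorphism $\Theta$ such that

- $\Theta(kT+t,y)=\xi_k(t,y)$ for small $(t,y)$;
- $\Theta(kT+s_j,0)=w_{kj}$;
- $\partial_t\Theta$ equals the $i$th unit vector $e_i$ near $(kT+s_i',0)$.

*Step 2: the central trajectory.* Take bump functions $\psi_{kj}$ with $\psi_{kj}(w_{kj})=1$ and disjoint compact supports that avoid all the points $\xi_{k'}(0)$ and $\Theta(k'T+s_i',0)$. The map
$$\Upsilon_\eta(x)=x+\sum_{k,j}\psi_{kj}(x)\eta_{kj}$$
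is a diffeomorphism for small vectors $\eta_{kj}$. Let $\vartheta_\nu$, $\nu\in\mathbb N$, be increasing diffeomorphisms of $\mathbb R$, each equal to the identity near every $kT$, such that $\vartheta_\nu(kT+\tau)\to kT+s_j$ for $\tau$ in the interior of $I_j$. Put
$$E(t,y)=\Upsilon_\eta\big(\Theta(\vartheta_\nu(t),y)\big).$$
The first condition in (10) holds. The map $\eta\mapsto(m_k(0))_k$ is affine. By dominated convergence, it tends as $\nu\to\infty$ to the surjective affine map
$$\eta\mapsto\Big(G_k(0)+\sum_j\bar g_j\eta_{kj}^\top\Big)_k.$$
Hence $m_k(0)=G_k(0)$ for all $k$, for some large $\nu$ and small $\eta$. Fix these, and write $c=E(\cdot,0)$. In each period and for each $i$, the velocity $\dot c$ is a positive multiple of $e_i$ on some interval.

*Step 3: nearby trajectories.* Replace $E(t,y)$ by $E(t+\sum_l\alpha_l\beta_l(t),y)$, where each $\beta_l$ is smooth and compactly supported in one of the intervals $(kT,(k+1)T)$. At $\alpha=0$, $y=0$,
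$$\frac{\partial m_k}{\partial\alpha_l}=\int_0^Tg(\tau)\dot c(kT+\tau)^\top\beta_l(kT+\tau)\,d\tau.$$
As $\beta_l$ varies, these matrices span $\mathbb R^{M\times n}$. Indeed, a matrix $Y$ orthogonal to all of them satisfies $g(\tau)^\top Y\dot c(kT+\tau)=0$ on $(0,T)$. Then $g^\top Ye_i$ vanishes on an interval, so $Ye_i=0$ for every $i$. With finitely many suitable $\beta_l$, the implicit function theorem gives a smooth $\alpha(y)$ with $\alpha(0)=0$ for which (10) holds. For small $y$ the time change is a diffeomorphism, so the new $E$ is an embedding.

*Step 4: the vector field.* Let $f$ be the image of $\partial_t$ under $E$, multiplied by a smooth cutoff that is compactly supported in the image of $E$ and equals one near $E([-1,NT+1]\times\{0\})$. For small $(t,y)$, the solution from $\xi_0(t,y)$ is $\tau\mapsto E(t+\tau,y)$ on $[0,NT]$. Its samples are $\xi_k(t,y)$. As functions of $t$, its filtered data satisfy the linear equation (9), and by (10) they agree with $G_k$ at $t=0$. They therefore equal $G_k(t,y)$. ∎

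**Theorem 2.** *Let $n\ge2$ and $T>0$, and consider any stable linear filter of order $M\le n$. For every $N$ and every bounded set $U\subset\mathbb R^n$, there are compactly supported $C^\infty$ vector fields $f,\hat f$ that differ at every point of $U$ and generate identical data over $N$ periods from every point of $U$.*

*Proof.* Replace $(R,b)$ by a controllable pair with characteristic polynomial $\det(sI-R)(s+1)^{n-M}$. The old entries of $g$ are linear combinations of the new ones. We may thus assume that $M=n$ and that the entries of $g$ are independent. We construct one family $\xi_k,G_k$ that satisfies (9) for two different vector fields.

Use coordinates $\zeta=(\zeta_0,\dots,\zeta_{n-1})$, and put $\zeta^*=(0,1,0,\dots,0)$ and
$$X=\sum_{j=0}^{n-2}\zeta_{j+1}\partial_{\zeta_j},\qquad \hat X=X+\partial_{\zeta_{n-1}},\qquad\gamma=(\zeta_0,\zeta_0^2,\dots,\zeta_0^n)^\top.$$
Since $X^j\gamma$ depends only on $\zeta_0,\dots,\zeta_j$,
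$$X^j\gamma=\hat X^j\gamma\qquad(j\le n-1). \tag{11}$$

Let $\lambda$ be an eigenvalue of $R$, chosen real if $n$ is odd, and put $p(s)=\det(sI-R)/(s-\lambda)$. The matrix $e^{\lambda T}I-e^{RT}$ has the factor $\lambda I-R$. By the Cayley–Hamilton theorem, it is annihilated by $p(R)$. Hence
$$Q(s)=(sI-R)^{-1}\big(p(s)I-p(R)\big)(e^{\lambda T}I-e^{RT})b$$
is a polynomial vector of degree at most $n-2$ that satisfies
$$(sI-R)Q(s)=p(s)(e^{\lambda T}I-e^{RT})b. \tag{12}$$

Let $\Psi=p(X)\gamma$. Along the trajectory of $X$ from $\zeta^*+\delta$, we have $\zeta_0(t)=t+\sum_j\delta_jt^j/j!$. Therefore
$$\frac{\partial\Psi_i}{\partial\zeta_j}(\zeta^*)=\frac i{j!}\;p(\tfrac d{dt})\,t^{\,i+j-1}\Big|_{t=0}.$$
This vanishes for $i+j>n$ and is nonzero for $i+j=n$. So $D\Psi(\zeta^*)$ is invertible.

If $n$ is odd, choose $\Gamma$ with $\Gamma D\Psi(\zeta^*)=I$. If $n$ is even, choose $\Gamma$ with $\Gamma D\Psi(\zeta^*)=I+\mathrm iK$, where $K$ is real and $K^2=-I$. Define
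$$\xi_k=c_k+\operatorname{Re}\big(e^{\lambda kT}\Gamma\Psi\big),\qquad G_k=C_k+\operatorname{Re}\big(e^{\lambda kT}Q(X)(\Gamma\gamma)^\top\big).$$
In both cases $\det D\xi_k(\zeta^*)=|e^{\lambda kT}|^n>0$. Choose the vectors $c_k$ so that the points $\xi_k(\zeta^*)$ are distinct and $\xi_0(\zeta^*)=0$. Set $C_k=R^{-1}(e^{RT}bc_k^\top-bc_{k+1}^\top)$.

By (12), equation (9) holds for $X$. By (11), replacing $X$ with $\hat X$ changes neither $\xi_k$ nor $G_k$, so (9) also holds for $\hat X$. Lemma 3 gives $f$ and $\hat f$ with identical data from a neighborhood of $0$. On that neighborhood, $(\hat f-f)\circ\xi_0=\partial\xi_0/\partial\zeta_{n-1}\ne0$.

Finally, replacing $f$ by $\nu f(\cdot/\nu)$, and likewise $\hat f$, multiplies all trajectories and data by $\nu$. For large $\nu$ the neighborhood contains $U$. ∎

Theorems 1 and 2 solve Problem 1.

## 5. Online experiment design

We now restore the input and take $M=n+1$. Fix an integer $r\ge3$ and $L>0$. Let $\mathcal F$ consist of all $C^r$ maps $f$ with $|f(0,0)|\le L$ whose derivatives of orders $1,\dots,r$ are bounded by $L$. Let
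$$\mathcal D_f(\chi,\mu)=(\Phi,F_1,\dots,F_M)(\chi,\mu)$$
collect the next sample and the filtered states after one period. The derivatives of $\mathcal D_f$ of orders $1,\dots,r$ are bounded uniformly over $\mathcal F$. Let $\Lambda\ge1$ be a common Lipschitz constant of the maps $\Phi$.

In this section $\chi_k$ and $x^{\rm f}_{\ell,k}$ denote noisy records that satisfy
$$\big|(\chi_{k+1},x^{\rm f}_{1,k},\dots,x^{\rm f}_{M,k})-\mathcal D_f(\chi_k,\mu_k)\big|\le\varepsilon. \tag{13}$$
By Gronwall's inequality, this covers bounded measurable process and measurement noise, with $\varepsilon$ proportional to the noise amplitude. A model $\hat f\in\mathcal F$ is *consistent* if it also satisfies (13).

**Assumption 1.** Inputs lie in a compact set $\mathcal U$. There are a bounded set $\mathcal X$, an open set $\Omega\subset\mathbb R^n$ and a known $\kappa\in\mathbb N$ such that:

1. the recorded samples remain in $\mathcal X$ for all inputs;
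2. the noise-free sampled system can be steered from each point of $\mathcal X$ to each point of $\Omega$ in at most $\kappa$ steps.

For example, take $\dot x=-x+u+f_0(x)$ with $f_0$ bounded. The assumption holds for every $T$ and every bounded open $\Omega$, provided $\mathcal U$ is a large enough ball. Zero input brings the state into a fixed ball, from which one step suffices by Brouwer's fixed point theorem.

The designs in [1,3] select inputs that produce data outside the span of earlier data. We instead seek data far from earlier data, using the exploration principle of [19]. Fix $\delta>0$ and a finite $\delta$-dense subset $\mathcal U_\delta$ of $\mathcal U$. Put $H=\kappa+n$ and $\delta_i=(9\Lambda)^i\delta$. Apply any $\mu_0\in\mathcal U$, and then repeat the following round, where $k$ is the current time and $\mathcal P=\{(\chi_j,\mu_j):j<k\}$.

- For each sequence $(\nu_0,\dots,\nu_{H-1})\in\mathcal U_\delta^H$, predict as follows. Set $\hat\chi_0=\chi_k$. Given $\hat\chi_i$, let $(\chi_j,\mu_j)$ be a point of $\mathcal P$ nearest to $(\hat\chi_i,\nu_i)$, let $d_i$ be the distance, and set $\hat\chi_{i+1}=\chi_{j+1}$.
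- If some sequence has $d_i>\delta_i$ for some $i<H$, apply that sequence. Otherwise stop.

**Lemma 4.** *Let $f\in\mathcal F$ satisfy Assumption 1, and let $\varepsilon\le\delta\le1$. The procedure stops after $N\le C\delta^{-(n+m)}$ periods. If $\mu\in\mathcal U$ and the noise-free system can reach $\chi$ from $\chi_N$ in fewer than $H$ steps, then $(\chi,\mu)$ lies within $3\delta_H$ of the final set $\mathcal P$.*

*Proof.* Consider any sequence $(y_i,\upsilon_i)$ with $y_0=\chi_k$, $|\upsilon_i-\nu_i|\le\delta$ and $|y_{i+1}-\Phi(y_i,\upsilon_i)|\le\varepsilon$. The errors $e_i=|y_i-\hat\chi_i|$ satisfy
$$e_0=0,\qquad e_{i+1}\le\Lambda(e_i+\delta+d_i)+2\varepsilon.$$
By induction, $e_i\le\delta_i/2$ whenever $d_j\le\delta_j$ for all $j<i$.

If a sequence is applied, take the first $i$ with $d_i>\delta_i$. The recorded pair $(\chi_{k+i},\nu_i)$ is then more than $\delta/2$ away from $\mathcal P$. These pairs, one per round, are $\delta/2$-separated in the bounded set $\mathcal X\times\mathcal U$. This bounds $N$.

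At termination, approximate the inputs of any noise-free trajectory from $\chi_N$ by inputs in $\mathcal U_\delta$. For $i<H$, its $i$th pair lies within $e_i+\delta+d_i\le3\delta_H$ of $\mathcal P$. ∎

We can now solve Problem 2.

**Theorem 3.** *Let $f\in\mathcal F$ satisfy Assumption 1, and let $\mathcal Q\subset\Omega\times\operatorname{int}\mathcal U$ be compact. There are $C,\delta_*>0$, depending only on $\mathcal F,T,\mathcal Q$, the filters and the quantities in Assumption 1, such that the following hold for the above experiment with $\delta\le\delta_*$.*

*(a) If $\varepsilon\le\delta^r$, then every consistent model satisfies*
$$\max_{\mathcal Q}|f-\hat f|\le C\delta^{\,r(r-1)/(r+n)}.$$

*(b) Let $\mathcal V$ be a finite-dimensional space of $C^r$ maps, no nonzero element of which vanishes identically on $\mathcal Q$, and let $C,\delta_*$ also depend on $\mathcal V$. If $\varepsilon\le\delta$, then every consistent model with $f-\hat f\in\mathcal V$ satisfies*
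$$\max_{\mathcal Q}|f-\hat f|\le C\varepsilon.$$
*In particular, finitely many noise-free data identify $f$ exactly among these models.*

*Proof.* Put $v=f-\hat f$, $\Delta=\mathcal D_f-\mathcal D_{\hat f}$ and $\Pi(\chi,\mu)=(\Phi(\chi,\mu),\mu)$. Fix a compact neighborhood $\mathcal Q'$ of $\mathcal Q$ in $\Omega\times\operatorname{int}\mathcal U$, and let $\mathcal Q''=\bigcup_{k<n}\Pi^k(\mathcal Q')$.

The map $\Pi$ is a bi-Lipschitz bijection, uniformly over $\mathcal F$. Hence a neighborhood $\mathcal W$ of $\mathcal Q''$ of fixed radius lies in $\bigcup_{k<n}\Pi^k(\Omega\times\mathcal U)$. By Lemma 4, every point of $\mathcal W$ is within $3\delta_H$ of $\mathcal P$, and $|\Delta|\le2\varepsilon$ on $\mathcal P$.

Let $j\in\{2,r\}$. Write $\|\Delta\|_j$ for the $C^j$ norm on $\mathcal W$. Write $\|v\|_j$ for the $C^j$ norm on a fixed ball that contains all one-period trajectories from $\mathcal W$ of systems in $\mathcal F$.

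*Step 1: from the records to the data map.* We prove a standard sampling inequality (compare [20]). For small $\eta\ge3\delta_H$,
$$e:=\max_{\mathcal Q''}\big(|\Delta|+|D\Delta|\big)\le C\big(\varepsilon/\eta+\eta^{j-1}\|\Delta\|_j\big). \tag{14}$$
Choose $C_0\ge1$ such that $\sup|\nabla P|\le C_0\varrho^{-1}\sup|P|$ on every ball of radius $\varrho$, for all polynomials $P$ of degree less than $r$. Let $B\subset\mathcal W$ be the closed ball of radius $4C_0\eta$ about a point of $\mathcal Q''$, and let $P$ be the Taylor polynomial of $\Delta$ of degree $j-1$ at that point. Every point of $B$ is within $2\eta$ of $\mathcal P\cap B$. Hence
$$\sup_B|P|\le2\max_{\mathcal P\cap B}|P|\le4\varepsilon+C\eta^j\|\Delta\|_j.$$
Evaluating $P$ and its derivative at the center gives (14).

*Step 2: perturbation of (4).* Both systems satisfy their own versions of
$$DF_\ell\,f=\Phi-a_\ell\chi-\rho_\ell F_\ell,\qquad D\Phi\,f=f\circ\Pi.$$
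Subtracting gives $|DF_\ell\,v|\le Ce$ and $|D\Phi\,v-v\circ\Pi|\le Ce$ on $\mathcal Q''$. The blocks of $\mathcal O$ are $(DF_\ell\circ\Pi^k)(D\Phi\circ\Pi^{k-1})\cdots D\Phi$ with $k<n$. Therefore $|\mathcal Ov|\le Ce$ on $\mathcal Q'$.

*Step 3: inversion.* Let $(\chi,\mu)\in\mathcal Q$. For small $h$, its trajectory stays in $\mathcal Q'$ during $[0,h]$. By Theorem 1(b), we have $|v(\varphi_t(\chi),\mu)|\le Ch^{-n}e$ on a set of times of measure at least $h/2$. This set contains $j$ times that are pairwise at least $h/(4j)$ apart. Lagrange interpolation at these times, evaluated at $t=0$, gives
$$\max_{\mathcal Q}|v|\le C\big(h^{-n}e+h^j\|v\|_j\big). \tag{15}$$

For (a), take $j=r$, $\eta=3\delta_H$ and $h=\delta^{(r-1)/(r+n)}$. The norms in (14) and (15) are bounded, so $e\le C\delta^{r-1}$ and the claim follows.

For (b), put $V=\max_{\mathcal Q}|v|$. Equivalence of norms on $\mathcal V$ gives $\|v\|_2\le CV$. Since $r\ge3$, Gronwall's inequality for the variational equations gives $\|\Delta\|_2\le C\|v\|_2$. With $j=2$, (14) and (15) yield
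$$V\le Ch^{-n}\varepsilon/\eta+C(h^{-n}\eta+h^2)V.$$
Fix $h$ and then $\eta$ so that the last coefficient is at most $1/2$. Finally, choose $\delta_*$ so that $3\delta_H\le\eta$. ∎

**Remark 3.** For a budget of $N$ periods, the bound in (a) is $O(N^{-(r-n-1)/(n+m)})$. Even $N$ exact evaluations of $f$ at freely chosen points only give the worst-case order $N^{-r/(n+m)}$ on a set with nonempty interior [21]. Thus slow sampling, the absence of derivatives and the use of one trajectory together cost at most $n+1$ degrees of smoothness. We do not claim that this loss is optimal, or that a consistent model can be computed efficiently.

## 6. Stochastic noise and output data

### 6.1 Diffusions

For a fixed input, consider the Itô equation
$$dx=f(x)\,dt+\sigma(x)\,dW, \tag{16}$$
where $f$ and $\sigma$ are smooth with bounded derivatives of every positive order. The matrix $\sigma$ is unknown and may be degenerate.

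We replace Lemma 2 by the Ritt–Raudenbush basis theorem [22]. It states that ascending chains of radical differential ideals stabilize in the ring of differential polynomials over $\mathbb Q$ with finitely many indeterminates and commuting derivations. In this ring, the radical of a differential ideal is again differential.

**Theorem 4.** *For each $n$ there is an integer $M$ such that the following holds for every $T>0$ and all distinct $\rho_1,\dots,\rho_M>0$. If two equations (16) give the same expected data over $M-1$ periods from every initial state in an open set $U$, then their drifts agree on $U$.*

*Proof.* Regard a function $\psi$ and the coefficients of two second-order linear differential operators $\mathcal L,\mathcal N$ in $n$ variables as differential indeterminates. Each $\pi_j=\mathcal N\mathcal L^j\psi$ is a differential polynomial. By the basis theorem, there is a $d\ge1$, depending only on $n$, such that a power of $\pi_d$ lies in the differential ideal generated by $\pi_0,\dots,\pi_{d-1}$. Substituting smooth functions, we obtain on any open set
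$$\mathcal N\mathcal L^j\psi=0\ \text{ for all }j<d\quad\Longrightarrow\quad\mathcal N\mathcal L^d\psi=0. \tag{17}$$

Take $M=d+1$. Let $\mathcal L,\hat{\mathcal L}$ be the two generators, and let $\mathcal N=\mathcal L-\hat{\mathcal L}$. The mean $w(t,\chi)=\mathbb E_\chi x(t)$ is smooth and satisfies the backward equation $\partial_tw=\mathcal Lw$ [23]. Since $\mathcal B_i$ commutes with $\partial_t$ and $\mathcal L$,
$$\psi_{ij}:=\partial_t^j(\mathcal B_iw)(0,\cdot)=\mathcal L^j\psi_{i0}.$$
By Lemma 1, the functions $\psi_{ij}$ with $j\le d$ are fixed linear combinations of the expected data. They therefore agree on $U$ for the two equations. This gives $\mathcal N\psi_{ij}=0$ on $U$ for $j<d$, and (17), applied to each component, extends it to $j=d$.

By (7), the identity map $w(0,\cdot)$ is a linear combination of these $\psi_{ij}$. Hence $f-\hat f=\mathcal Nw(0,\cdot)=0$ on $U$. ∎

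This proof does not give an explicit value of $M$.

### 6.2 Output measurements

Add to (1) an output $y=c(x,u)$ and a fixed initial state, with $f$ and $c$ real analytic. Call the system *accessible under sampling* if, for some $N$, the map $(\mu_0,\dots,\mu_{N-1})\mapsto\chi_N$ is a submersion at some point. The same then holds for every larger $N$. The next proof uses the usual rank argument for nonlinear observability [24].

**Theorem 5.** *Let $M=n+1$. Consider two analytic systems that are accessible under sampling, one of order $n$ and the other of any order. Suppose that they generate the same values $y(kT)$ and $(\mathcal G_\ell y)(kT)$, for all $k$ and $\ell$ and for every input sequence $(\mu_k)$. Then their outputs agree at all $t\ge0$ for every input sequence.*

*Proof.* We may take $y$ scalar. Choose $N$ large enough for both systems, and let $\alpha(p)$ and $\hat\alpha(p)$ be their states at time $NT$, where $p=(\mu_0,\dots,\mu_{N-1})$. By analyticity, both maps are submersions on an open dense set. From time $NT$ on, hold the input at a fixed value $\mu$.

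Fix $i$. Let $\psi_j(\chi)=(\mathcal B_iy)^{(j)}(0)$ for the output from the state $\chi$ under the input $\mu$, and define $\hat\psi_j$ likewise. Lemma 1 gives
$$\psi_j\circ\alpha=\hat\psi_j\circ\hat\alpha\qquad(j\le n).$$
Let $d\le n$ be the largest integer for which $\psi_0,\dots,\psi_{d-1}$ have independent differentials somewhere, and hence on an open dense set. Choose $p$ such that $\alpha(p)$ lies in this set and both maps are submersions at $p$. Near $\alpha(p)$, we have $\psi_d=\Xi(\psi_0,\dots,\psi_{d-1})$ for an analytic function $\Xi$, which is a constant if $d=0$. Since $\hat\alpha$ is open near $p$, the $\hat\psi_j$ satisfy the same relation near $\hat\alpha(p)$.

For inputs near $p$, the signals $\mathcal B_iy$ and $\mathcal B_i\hat y$ thus solve the same differential equation of order $d$, with the same initial values at time $NT$. They agree for a short time. By analyticity in $t$ and then in $p$, they agree for all $t\ge NT$ and all $p$. Since $i$ was arbitrary, (7) gives $y=\hat y$ on $[NT,\infty)$.

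Finally, given any input and any $k$, freeze the input at $\mu_k$ from time $kT$ on, and take $N\ge k$. Both outputs are analytic on $[kT,\infty)$ and eventually equal. They therefore agree on $[kT,(k+1)T)$, where freezing has no effect. ∎

## 7. Illustrative example

Let $n=2$ and identify $\mathbb R^2$ with $\mathbb C$. We add the filters one at a time.

*No filter.* The oscillator $\dot x=\mathrm i\,\omega(|x|^2)x$ has samples $\chi_k=e^{\mathrm ik\omega T}\chi$. Adding a multiple of $2\pi/T$ to the function $\omega$ leaves them unchanged.

*One filter.* For this oscillator,
$$x^{\rm f}_{1,0}=\frac{e^{\mathrm i\omega T}-a_1}{\mathrm i\omega+\rho_1}\,\chi,$$
which separates these aliases. However, the systems $\dot x=(-\rho_1+2\pi\mathrm ij/T)x$, with $j$ a nonzero integer, all give $\chi_k=a_1^k\chi$ and $x^{\rm f}_{1,k}=0$.

*Two filters.* These systems are separated by
$$x^{\rm f}_{2,0}=\frac{a_1-a_2}{\rho_2-\rho_1+2\pi\mathrm ij/T}\,\chi.$$
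Nonlinear aliases remain. With $\lambda=-\rho_1$, the proof of Theorem 2 yields the following data, up to additive constants and a fixed real linear change of coordinates:
$$\chi_k=a_1^k\begin{bmatrix}\zeta_1+\rho_2\zeta_0\\2\zeta_0\zeta_1+\rho_2\zeta_0^2\end{bmatrix},\qquad x^{\rm f}_{1,k}=0,\qquad x^{\rm f}_{2,k}=a_1^k(a_1-a_2)\begin{bmatrix}\zeta_0\\\zeta_0^2\end{bmatrix}.$$
The filtered data do not depend on $\zeta_1$. They determine $\dot\zeta_0=\zeta_1$, but are compatible with both $\dot\zeta_1=0$ and $\dot\zeta_1=1$.

*Three filters.* By Theorem 1, no aliases remain.

## 8. Conclusion

For $n\ge2$, the least order of a stable linear filter that makes sampled state data informative for all forward complete $C^1$ systems is $n+1$, whatever the sampling period. Any $n+1$ distinct low-pass filters attain it. For systems in the class $\mathcal F$ that satisfy Assumption 1, a quantitative form of the rank condition turns one online experiment into an error bound under bounded noise. The least filter order for diffusions and the optimal exponent in Theorem 3(a) remain open.
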